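# Time-Space Lower Bounds for Monotone Set-Based Symbolic Algorithms for Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee, Dvořák, Henzinger and Svozil solve parity games with $n$ vertices and $d$ priorities using $n^{O(\log d)}$ symbolic operations. Their first algorithm stores $O(n)$ sets and is *monotone*: it builds sets only by union, intersection and the controllable predecessor operator of one player. Their second algorithm uses set difference to encode the sets of the first in $O(d\log n)$ sets. We prove limits for both approaches. (1) A monotone algorithm with a constant number of sets needs $2^{n^{\Omega(1)}}$ operations in the worst case, even if all non-symbolic computation is free. Quasi-polynomially many operations require $\Omega((\log n/\log\log n)^{1/4})$ sets. (2) Any Boolean encoding of the sets of a quasi-polynomial monotone algorithm requires $\Omega(\log\log n)$ sets. (3) There is a quasi-polynomial monotone algorithm with $O(\log n)$ sets. Thus the optimal symbolic space of quasi-polynomial monotone algorithms is $(\log n)^{\Theta(1)}$. The lower bounds do not apply to algorithms that use set difference without restriction.

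## 1 Introduction

We study how many sets a symbolic algorithm must store in order to solve parity games quickly.

*Symbolic algorithms.* A set-based symbolic algorithm accesses a game only through operations on sets of vertices. Its resources are the number of these operations and the *symbolic space*, that is, the number of sets stored simultaneously. Ordinary computation is not charged.

*Monotone algorithms.* The winning set of a parity game is a nested fixpoint built from unions, intersections and the controllable predecessor operator of one player. We call an algorithm *monotone* if it uses only these operations, the ordinary predecessor operator, and tests for inclusion and equality. This class contains the classical fixpoint algorithms [4, 9], the evaluators of [2], and Algorithm 1 of Chatterjee, Dvořák, Henzinger and Svozil [6]. It is also the relevant class when the representation of sets does not support complementation, and a corresponding region algebra for infinite-state games is studied in [1].

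*Previous results.* The known bounds are as follows.

- *Upper bounds.* Plain fixpoint iteration uses $n^{O(d)}$ operations. It needs only $O(1)$ sets, because each fixpoint variable matters only on the vertices of its own priority (cf. [8]). Algorithm 1 of [6] uses $n^{O(\log d)}$ operations and $O(n)$ sets. Algorithm 2 of [6] encodes these sets in $O(d\log n)$ sets, using set difference. Jurdziński and Morvan [12] give a quasi-polynomial recursive algorithm with $O(d)$ sets and encode them in $O(\log d)$ sets.
- *Lower bounds.* Symbolic algorithms need $\Omega(n)$ one-step operations already for Büchi objectives [5]. Black-box evaluation of nested fixpoints needs $\Omega(n^2/\log n)$ queries [15]. The quasi-polynomial lower bounds of [2, 7] concern separating automata and evaluators driven by a fixed tree. Jha and Chalasani [10] recently showed that polynomially many black-box queries suffice when arbitrary sets may be queried, so a superpolynomial bound needs some restriction.

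*Open questions.* The authors of [6] ask for lower bounds on symbolic algorithms for parity games. Their two algorithms suggest two concrete questions.

- *Question 1.* How few sets can a quasi-polynomial algorithm use without set difference?
- *Question 2.* How far can the sets of such an algorithm be compressed by an encoding?

| reference | kind | operations | sets |
|---|---|---|---|
| [8, 9] | monotone | $n^{O(d)}$ | $O(1)$ |
| [6] | monotone | $n^{O(\log d)}$ | $O(n)$ |
| [6] | encoded | $n^{O(\log d)}$ | $O(d\log n)$ |
| [12] | encoded | quasi-polynomial | $O(\log d)$ |
| Thm. 3 | monotone | quasi-polynomial | $O(\log n)$ |
| Cor. 1, lower bound | monotone | $2^{n^{\Omega(1)}}$ | $O(1)$ |
| Cor. 1, lower bound | monotone | quasi-polynomial | $\Omega((\log n/\log\log n)^{1/4})$ |
| Thm. 2, lower bound | encoded | quasi-polynomial | $\Omega(\log\log n)$ |

*Table 1: Symbolic operations and symbolic space for parity games.*

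*Our contributions.* We answer Question 1 up to a polynomial and give a lower bound for Question 2.

- First, let $h=21s^2$ and $9^h\le d\le n^{1/(4h)}$. We show that every monotone algorithm with $s$ sets needs $n^{d^{1/h}/(256h)}$ one-step operations (Theorem 1). For constant $s$ the exponent is thus polynomial in $d$, as it is for plain fixpoint iteration. In particular, constant space does not allow a monotone algorithm to use polynomially many operations for $d\le\log n$.
- Second, the same bound holds with $s=2^k$ for every monotone algorithm whose sets can be decoded from $k$ sets by Boolean operations (Theorem 2). This covers the encodings of [6, 12].
- Third, we give a quasi-polynomial monotone algorithm with $O(\log n)$ sets (Theorem 3).

To our knowledge, these are the first superpolynomial lower bounds for a class of symbolic parity game algorithms defined only by its operations and its space. They hold for adaptive, randomized and non-uniform algorithms, and they do not depend on the complexity of explicit parity games. Monotonicity is essential, since our hard games are easy once set difference is allowed (Remark 2).

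*Other related works.* Our games are built from progress measures [11] on a tree with one large child between small ones, as in Parys's algorithm [16]. The order in which their two halves interact is the interleaving of trees from [12]. Tracking the pairs that a set separates is standard in monotone circuit complexity [13], and pebbling is the classical tool for time-space trade-offs [14]. Lemma 6 uses a furthest-in-the-future choice, as in Belady's paging rule [3].

## 2 Preliminaries

### 2.1 Basic Definitions

*Parity games.* A parity game is a finite directed graph $(V,E)$ in which every vertex has a successor. Each vertex belongs to player $\mathcal E$ or player $\mathcal O$ and has a priority in $\{0,\dots,d-1\}$. We write $V_{\mathcal E}$ and $V_{\mathcal O}$ for the vertices of the players and $V_c$ for the vertices of priority $c$. The owner of the current vertex chooses the next one. Player $\mathcal E$ wins a play if the largest priority seen infinitely often is even, and player $\mathcal O$ wins otherwise. A player *wins a vertex* if she has a strategy that wins all plays from it.

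*Notation.* Logarithms have base 2, and $[N]=\{1,\dots,N\}$. Pairs of numbers are compared coordinatewise, and "above" means $\ge$.

### 2.2 Symbolic Model of Computation

*Operations.* The *input sets* $\emptyset$, $V$, $V_{\mathcal E}$, $V_{\mathcal O}$ and $V_c$ are always available and take no space. The *one-step operations* are

$$\mathit{Pre}(X)=\{v: \text{some successor of } v \text{ is in } X\},$$

$$\mathit{CPre}(X)=(V_{\mathcal E}\cap \mathit{Pre}(X))\cup\{v\in V_{\mathcal O}:\text{all successors of } v\text{ are in } X\}.$$

A *monotone algorithm* creates sets by applying $\cup$, $\cap$, $\mathit{Pre}$ and $\mathit{CPre}$ to stored sets and input sets. It may discard sets and test $\subseteq$ and $=$, and its non-symbolic computation is unrestricted. This is the model of [6] with $\mathit{CPre}$ as a primitive and without set difference.

*Space.* An algorithm has *symbolic space* $s$ if it never stores more than $s$ sets. A monotone algorithm has *encoded space* $k$ if at every moment there are $k$ vertex sets such that each stored set is a Boolean combination of them and the input sets. These $k$ sets may be arbitrary, and neither finding nor decoding them is charged.

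**Remark 1.** Adding the controllable predecessor operator of player $\mathcal O$ would amount to adding set difference. One could then maintain every set together with its complement, at a constant factor in both resources.

## 3 From Parity Games to Pebbling

We construct two games that differ in one edge. We then show that a monotone algorithm can distinguish them only by playing a pebble game.

*Key Idea.* The games have two halves that use the same priorities. One half is won by each player. On each priority, a computable set is described by one threshold in each half, hence by a point in a grid. Union and intersection never produce a better point. A one-step operation does so only if suitable points are available for all priorities.

### 3.1 The Games

*Words and blocks.* Fix integers $h\ge3$ and $b\ge D\ge 8$. In the alphabet $\{0,1,\dots,b+1\}$ the letter $1$ is *heavy* and all other letters are *light*. A word is *admissible* if it has length at most $D$ and at most $h$ light letters. Number the admissible words of length $D$ by $1,\dots,N$ in lexicographic order. Each is determined by the positions and values of its light letters, so

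$$N\le(1+(b+1)D)^h\le b^{3h}.$$

For an admissible word $u$, the *block* $[u]\subseteq[N]$ is the non-empty interval of its extensions. For $0\le i\le D$, let $\mathrm{first}_i(x)$ and $\mathrm{last}_i(x)$ be the endpoints of the block $[u]\ni x$ with $|u|=i$.

*Levels.* Each *level* $i\in[D]$ has an odd priority $o_i=2(D-i)+3$ and an even priority $e_i=o_i-1$. Thus $o_1>e_1>o_2>\dots>e_D=2$. In this section $c$ and $c'$ range over these $2D$ priorities. Define non-decreasing maps $f_c,g_c:[N]\to\{0,\dots,N\}$ by

$$f_{o_i}(x)=\mathrm{first}_i(x)-1,\qquad g_{o_i}(y)=\mathrm{last}_{i-1}(y),$$

$$f_{e_i}(x)=\mathrm{last}_i(x),\qquad g_{e_i}(y)=\mathrm{first}_i(y)-1.$$

*Vertices and edges.* The game $\mathcal P_0$ has the following vertices, for $x,y\in[N]$. The vertex $q_c^-(y)$ exists only if $g_c(y)\ge1$. We call the vertices $a_c$ *anchors*.

| vertex | owner | priority | successors |
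|---|---|---|---|
| $p_c^+(x)$ | $\mathcal E$ | $c$ | $q^+(x)$ |
| $p_c^-(y)$ | $\mathcal E$ | $c$ | all existing $q^-_{c'}(y)$ |
| $q^+(x)$ | $\mathcal O$ | $0$ | all $p^+_c(f_c(x))$ with $f_c(x)\ge1$, and all anchors |
| $q_c^-(y)$ | $\mathcal O$ | $0$ | $p_c^-(g_c(y))$, and all anchors |
| $a_c$ | $\mathcal E$ | $c$ | $w$, and all vertices of $\mathcal O$ |
| $w$ | $\mathcal E$ | $0$ | $w$ |
| $v_0$ | $\mathcal E$ | $1$ | $p_2^-(N)$ |

Every vertex has a successor, since $g_{o_i}(y)\ge1$. The game $\mathcal P_1$ has one more edge, from $v_0$ to $p_2^+(N)$. Both games have $2D+2$ priorities and at most $11DN\le b^{3h+3}$ vertices. Note that $\{v_0\}$ is an input set.

**Lemma 1.** *Player $\mathcal O$ wins $v_0$ in $\mathcal P_0$, and player $\mathcal E$ wins $v_0$ in $\mathcal P_1$.*

*Proof.* We first show that $\mathcal E$ wins every vertex $p_c^+(x)$. She moves from each anchor to $w$. A play that avoids the anchors visits vertices $p^+_{c_t}(x_t)$ with $x_{t+1}=f_{c_{t+1}}(x_t)$. Suppose its largest recurring priority is $o_i$. For $c\le o_i$ we have $f_c(x)\le\mathrm{last}_i(x)$, so eventually $\mathrm{last}_i(x_t)$ never increases. It decreases at every visit to $o_i$, which is impossible.

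Player $\mathcal O$ wins every vertex $p_c^-(y)$ by avoiding the anchors. The play then visits vertices $p^-_{c_t}(y_t)$ with $y_{t+1}=g_{c_{t+1}}(y_t)$. For $c\le e_i$ we have $g_c(y)\le\mathrm{last}_i(y)$, and $g_{e_i}(y)<\mathrm{first}_i(y)$. By the same argument, the largest recurring priority is not any $e_i$. ∎

### 3.2 The Pebble Game

A *point* is an element of $[N]^2$.

**Definition 1.** A *$K$-pebbling* is a finite sequence of steps $t=1,2,\dots$, where step $t$ leads from time $t-1$ to time $t$. At each time, each level holds at most $K$ points, called its *pebbles*. At time $0$ there are no pebbles. A level *covers* a point $z$ if it holds a pebble above $z$. Each step *derives* at most one point, subject to two rules.

- **(R1)** If a level covers $z$ at time $t$ but not at time $t-1$, then step $t$ derives a point above $z$.
- **(R2)** If step $t$ derives $(x,y)$, then at time $t-1$ each level $i$ covers $(f_c(x),g_c(y))$ for both $c\in\{o_i,e_i\}$. Pairs with a coordinate $0$ are exempt.

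The *cost* is the number of steps that derive a point.

**Proposition 1.** *Suppose a deterministic monotone algorithm gives different answers on $\mathcal P_0$ and $\mathcal P_1$, and performs $T$ one-step operations on one of them. If it has symbolic space $s$, then some $4s$-pebbling of cost at most $T$ derives $(N,N)$. If it has encoded space $k$, the same holds with $s=2^k$.*

To prove this, we first describe the computable sets. Order each of the families $p_c^+(\cdot)$, $p_c^-(\cdot)$, $q^+(\cdot)$ and $q_c^-(\cdot)$ by its argument. Call a set $X$ *regular* if

1. it meets each family $p_c^+$ and $q^+$ in an initial segment,
2. it meets each family $p_c^-$ and $q_c^-$ in a final segment, and
3. it contains $a_c$ whenever it contains a vertex of priority $c$.

**Lemma 2.** *Every set computed by a monotone algorithm is regular. If $X$ is regular, then $\mathit{Pre}(X)$ contains either all or none of $V_{\mathcal O}$.*

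*Proof.* The input sets are regular, and regularity is preserved by $\cup$ and $\cap$. Let $X$ be regular and let $Y$ be $\mathit{Pre}(X)$ or $\mathit{CPre}(X)$.

On $V_{\mathcal E}$ the two operations agree. We have $p_c^+(x)\in Y$ iff $q^+(x)\in X$, which defines an initial segment. We have $p_c^-(y)\in Y$ iff some $q^-_{c'}(y)$ is in $X$, which defines a union of final segments of $[N]$. If either kind of vertex is in $Y$, then $X$ meets $V_{\mathcal O}$, and so $a_c\in Y$.

Now consider $V_{\mathcal O}$. If $X$ contains a vertex of priority at least 2, then it contains an anchor, and $\mathit{Pre}(X)\supseteq V_{\mathcal O}$. Otherwise $\mathit{Pre}(X)$ avoids $V_{\mathcal O}$. The set $\mathit{CPre}(X)$ avoids $V_{\mathcal O}$ unless $X$ contains all anchors. In that case conditions 1 and 2 hold because $f_c$ and $g_c$ are non-decreasing. ∎

*Proof of Proposition 1.* For a regular set $X$, define two sets of points:

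$$A_c(X)=\{(x,y):p_c^+(x)\in X,\ p_c^-(y)\notin X\},$$

$$B_c(X)=\{z: z\le(f_c(x),g_c(y))\text{ for some }q^+(x)\in X\text{ and existing }q_c^-(y)\notin X\}.$$

Each is either empty or consists of all points below one *top point*. They have the following properties.

(i) Both are empty if $X$ is an input set, because the two vertices being compared have the same owner and priority.

(ii) If $Y$ is $X\cup X'$ or $X\cap X'$, then $A_c(Y)\subseteq A_c(X)\cup A_c(X')$, and likewise for $B_c$. Indeed, if $Y$ contains one vertex and omits another, then so does $X$ or $X'$.

(iii) If $Y$ is $\mathit{Pre}(X)$ or $\mathit{CPre}(X)$, then $B_c(Y)\subseteq A_c(X)$. For $\mathit{Pre}$ the left side is empty by Lemma 2. For $\mathit{CPre}$, let $q^+(x)\in Y$ and $q_c^-(y)\notin Y$ with $f_c(x)\ge1$. Then $X$ contains $p_c^+(f_c(x))$ and all anchors, so it omits $p_c^-(g_c(y))$.

(iv) For such $Y$, the set $A_c(Y)$ does not depend on $c$. If it contains $(x,y)$, then $X$ contains $q^+(x)$ and omits all $q^-_{c'}(y)$. Hence $(f_{c'}(x),g_{c'}(y))\in B_{c'}(X)$ whenever this pair is a point.

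Make each operation of the algorithm a step. The pebbles of level $i$ are the maximal points in the union of all $A_c(X)$ and $B_c(X)$, where $X$ is stored and $c\in\{o_i,e_i\}$. A one-step operation with result $Y$ derives the top point of $A_c(Y)$, if there is one. Other steps derive nothing. Then (R1) follows from (i)–(iii), and (R2) follows from (i) and (iv).

With $s$ stored sets, each level has at most $4s$ pebbles. Suppose instead that the encoded space is $k$. The input sets do not split a family $p_c^+$ or $q^+$, so the $k$ encoding sets split it into at most $2^k$ classes. The stored sets therefore induce at most $2^k$ distinct non-empty initial segments on it. This segment determines the first coordinate of the top point, and distinct maximal points have distinct first coordinates. So each level has at most $4\cdot2^k$ pebbles.

Finally, the executions on $\mathcal P_0$ and $\mathcal P_1$ agree until a one-step operation is applied to a set $X$ with $(N,N)\in A_2(X)$. Since the answers differ, this happens. At that time level $D$ covers $(N,N)$, so by (R1) this point has been derived. ∎

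## 4 The Lower Bound

We now bound the cost of pebblings. In this section $c$ is no longer needed, and $k$ counts pebbles until Section 4.3.

**Proposition 2.** *Let $K,\Lambda\ge1$, $h\ge K^2+K+1$ and $D\ge(8\Lambda)^h$. Every $K$-pebbling that derives $(N,N)$ has cost at least $b^\Lambda$.*

*Key Idea.* Each region of the grid has an expensive core and $b$ cheaper parts. The core is needed again after each cheaper part. If few levels remember the core during a cheaper part, then almost all levels take part in recomputing it. If this happens for all $b$ parts, the cost is multiplied by $b$. Otherwise many levels spend a pebble on the core, and we would like to continue with one pebble fewer.

The difficulty is that the set of levels remembering the core can change over time. We therefore collect several nested cores and look at the one whose next recomputation comes last. The levels that remember this core must keep their pebble while the others are recomputed.

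### 4.1 Tiles and Runs

Fix a $K$-pebbling. A *tile* is a set $R=[u]\times[v]$, where $u$ and $v$ are admissible words of the same length with the same number $\ell$ of light letters. Its *depth* is $|u|$ and its *rank* is $h-\ell$. Its least and greatest points are $\mathrm{sw}(R)$ and $\mathrm{ne}(R)$. We write $R_{\alpha,\beta}=[u\alpha]\times[v\beta]$. If $R$ has depth below $D$, then $R_{1,1}$ is a tile of the same rank. If $R$ also has positive rank and $\alpha,\beta$ are light, then $R_{\alpha,\beta}$ is a tile whose rank is smaller by one.

**Lemma 3.** *Let $R=[u]\times[v]$ have positive rank and depth $i-1<D$, and let $2\le j\le b+1$. Suppose step $t$ derives $(x,y)$ with $x\ge\min[uj]$. Then the following hold at time $t-1$.*

1. *If $y\ge\min[v]$, then level $i$ covers $(\max[u(j-1)],\max[v])$.*
2. *If $y\ge\min[v1]$, then level $i$ covers $\mathrm{ne}(R_{j,0})$.*
3. *If $y\ge\max[v]$, then every level $i'\ge i$ covers $(\max[u(j-1)],\max[v])$.*

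*Proof.* We apply (R2). For $i'\ge i$ we have $f_{o_{i'}}(x)\ge f_{o_i}(x)\ge\min[uj]-1=\max[u(j-1)]$. Part 1 follows since $g_{o_i}(y)\ge\max[v]$. Part 3 follows since $g_{o_{i'}}(y)\ge y$. For part 2, we have $f_{e_i}(x)\ge\max[uj]$ and $g_{e_i}(y)\ge\min[v1]-1=\max[v0]$. ∎

**Definition 2.** A *run* $(R,S,t_0,t_1)$ consists of a tile $R$, a set $S$ of levels larger than the depth of $R$, and times $t_0<t_1$, such that

- no level in $S$ covers $\mathrm{sw}(R)$ at time $t_0$, and
- step $t_1$ derives a point above $\mathrm{ne}(R)$.

The *times of the run* are $t_0,\dots,t_1-1$. Its *cost* is the number of steps in $(t_0,t_1]$ that derive a point, and its *rank* is that of $R$. It lies *within* any interval, or any run, whose time span contains $[t_0,t_1]$.

The next lemma locates the core $C$, the cheaper parts $L_j$, and a tile $M$ that lies below $C$. We use $M$ to decide whether a level remembers the core.

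**Lemma 4 (Splitting).** *Let $(R,S,t_0,t_1)$ be a run of rank $g\ge1$ with $|S|\ge3$. Then there are*

- *a set $S'\subseteq S$ with $|S'|\ge|S|-2$,*
- *tiles $C,M,L_2,\dots,L_{b+1}\subseteq R$ of a common depth larger than that of $R$, where $C$ has rank $g$ and the others have rank $g-1$,*
- *times $t_0<\tau_1<\dots<\tau_{b+1}\le t_1$, and*
- *for $2\le j\le b+1$, a run $\rho_j$ on $L_j$ with level set $S'$ within $[\tau_{j-1},\tau_j]$,*

*such that the following hold at every time $t$ of $\rho_j$.*

*(a) No pebble of a level in $S'$ is above both $\mathrm{sw}(M)$ and $\mathrm{sw}(L_j)$.*

*(b) Let $Z$ be the set of levels in $S'$ that do not cover $\mathrm{ne}(M)$ at time $t$. If $Z\neq\emptyset$, there is a run on $C$ with level set $Z$ within $[t,\tau_j]$.*

*Proof.* Let $i=\min S$. Replacing $R$ by $R_{1,1}$ preserves the rank and the two conditions of Definition 2. We may thus assume that $R=[u]\times[v]$ has depth $i-1$. Since $|S|\ge3$, we have $i+1\le D$. Put

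$$S'=S\setminus\{i,i+1\},\qquad C=(R_{1,1})_{1,1},\qquad M=(R_{1,1})_{0,0},\qquad L_j=(R_{j,0})_{1,1}.$$

These tiles have depth $i+1$ and the claimed ranks. Moreover $\mathrm{ne}(M)\le\mathrm{sw}(C)$.

For $z\in R$, let $\tau(z)\le t_1$ be the first step after $t_0$ that derives a point above $z$. By (R1),

$$\text{no level in } S \text{ covers } z \text{ at any time in } [t_0,\tau(z)). \tag{1}$$

Let $\tau_j=\tau((\max[uj],\max[v]))$ for $1\le j\le b+1$. For $j\ge2$ let $z_j=(\min[uj],\min[v1])$. Apply part 1 of Lemma 3 to step $\tau(\mathrm{sw}(L_j))$ and part 2 to step $\tau(z_j)$. Since $i\in S$, statement (1) gives

$$\tau_{j-1}<\tau(\mathrm{sw}(L_j))\le\tau(\mathrm{ne}(L_j))<\tau(z_j)\le\tau_j .$$

Hence $\rho_j=(L_j,\,S',\,\tau(\mathrm{sw}(L_j))-1,\,\tau(\mathrm{ne}(L_j)))$ is a run within $[\tau_{j-1},\tau_j]$. All its times precede $\tau(z_j)$.

For (a), a pebble above both $\mathrm{sw}(L_j)$ and $\mathrm{sw}(M)$ is above $z_j$. This contradicts (1).

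For (b), no level in $Z$ covers $\mathrm{sw}(C)$ at time $t$, because $\mathrm{ne}(M)\le\mathrm{sw}(C)$. By part 3 of Lemma 3, every level in $Z$ covers $\mathrm{ne}(C)$ at the later time $\tau_j-1$. By (R1), some step in $(t,\tau_j)$ derives a point above $\mathrm{ne}(C)$. This step ends the required run. ∎

### 4.2 Marked Runs

We record the cores that many levels remember.

**Definition 3.** A *$(k,r,m)$-run* is a run $(R,S,t_0,t_1)$ with $|S|\ge m$, together with tiles $M_1,\dots,M_r$ called *markers*. Each marker has rank at least that of $R$ and depth at most that of $R$. Call $\mathrm{sw}(M_1),\dots,\mathrm{sw}(M_r),\mathrm{sw}(R)$ the *corners*. At every time of the run we require:

- **(M1)** Each level in $S$ has at most $k$ pebbles that are above some corner.
- **(M2)** No pebble of a level in $S$ is above two of the $r+1$ corners.
- **(M3)** For each $j\le r$, at least $m$ levels in $S$ cover $\mathrm{ne}(M_j)$.

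These conditions are inherited as follows. Consider a run that lies within a $(k,r,m)$-run, on a tile contained in $R$ and at least as deep, whose level set is obtained by deleting at most $m'$ levels from $S$. With the same markers, it is a $(k,r,m-m')$-run.

The first lemma says that a cheap run yields one more marker.

**Lemma 5.** *Let $m\ge1$. Consider a $(k,r,4\Lambda m)$-run of rank $g\ge1$ and cost less than $b^\Lambda$. Within it there is a $(k,r+1,m)$-run of rank $g-1$.*

*Proof.* Suppose not. We show by induction on $\lambda$ that every $(k,r,\lambda(m+1)+2)$-run of rank $g$ within the given run has cost at least $b^\lambda$. Since $\Lambda(m+1)+2\le4\Lambda m$, the case $\lambda=\Lambda$ is a contradiction.

Every run has cost at least 1, which settles $\lambda=0$. For $\lambda\ge1$, apply Lemma 4 and fix $j$. By inheritance, $\rho_j$ is a $(k,r,m)$-run.

Suppose that at every time of $\rho_j$ at least $m$ levels in $S'$ cover $\mathrm{ne}(M)$. Then we can add $M$ as a marker, and (M3) holds. Both $\mathrm{sw}(M)$ and $\mathrm{sw}(L_j)$ are above $\mathrm{sw}(R)$. This gives (M1), and it gives (M2) for all pairs of corners except these two. That pair is handled by Lemma 4(a). So $\rho_j$ is a $(k,r+1,m)$-run of rank $g-1$, contrary to our assumption.

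Hence at some time of $\rho_j$ at most $m-1$ levels in $S'$ cover $\mathrm{ne}(M)$. The set $Z$ of Lemma 4(b) then omits at most $m+1$ levels of $S$, and so it is non-empty. We obtain a $(k,r,(\lambda-1)(m+1)+2)$-run on $C$ within $[\tau_{j-1},\tau_j]$. It has rank $g$, so by induction its cost is at least $b^{\lambda-1}$. The $b$ values of $j$ give disjoint sets of steps, and the total cost is at least $b^\lambda$. ∎

The second lemma exchanges $2k$ markers for one pebble.

**Lemma 6.** *Let $k,m\ge1$. Within every $(k,2k,2m)$-run of rank $g$ there is a $(k-1,0,m)$-run of rank at least $g$.*

*Proof.* Let the run be $(R,S,t_0,t_1)$. For each marker $M_j$, let $\theta_j$ be the first step after $t_0$ that derives a point above $\mathrm{ne}(M_j)$, or $\infty$ if there is none. Choose $j^*$ with $\theta_{j^*}$ largest, and put $t^*=\min(\theta_{j^*},t_1)$.

Let $U$ be the set of levels in $S$ that cover $\mathrm{ne}(M_{j^*})$ at time $t^*-1$. By (M3), $|U|\ge2m$. No step in $(t_0,t^*)$ derives a point above $\mathrm{ne}(M_{j^*})$. So by (R1), every level in $U$ covers this point at all times in $[t_0,t^*)$. By (M2), the pebble that does so is above no corner other than $\mathrm{sw}(M_{j^*})$. Together with (M1), this gives:

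> $(*)$ At all times in $[t_0,t^*)$, each level in $U$ has at most $k-1$ pebbles above any given corner other than $\mathrm{sw}(M_{j^*})$.

If $t^*=t_1$, then $(R,U,t_0,t_1)$ is a $(k-1,0,m)$-run by $(*)$.

Otherwise $\theta_j\le t^*<t_1$ for all $j$. By (M1) and (M2), at time $t_0$ each level in $U$ covers at most $k$ of the $2k$ points $\mathrm{sw}(M_j)$. By averaging, there are an index $j$ and a set $U'\subseteq U$ of at least $m$ levels that do not cover $\mathrm{sw}(M_j)$ at time $t_0$. We have $j\ne j^*$, since all levels in $U$ cover $\mathrm{ne}(M_{j^*})$.

The depth of $M_j$ is at most that of $R$, so $(M_j,U',t_0,\theta_j)$ is a run. Its rank is at least $g$, and by $(*)$ it is a $(k-1,0,m)$-run. ∎

*Proof of Proposition 2.* Suppose the cost is less than $b^\Lambda$, so that every run has cost less than $b^\Lambda$. Write $m_g=(8\Lambda)^g$. The whole grid, the level set $[D]$, and the time span from $0$ to the derivation of $(N,N)$ form a $(K,0,m_h)$-run of rank $h$.

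For $g\ge1$, Lemma 5 turns a $(k,r,m_g)$-run of rank at least $g$ into a $(k,r+1,2m_{g-1})$-run of rank at least $g-1$. Apply this $2k$ times and then apply Lemma 6. This turns a $(k,0,m_g)$-run of rank at least $g\ge 2k$ into a $(k-1,0,m_{g-2k})$-run of rank at least $g-2k$.

Do so for $k=K,\dots,1$. In total $g$ decreases by $K^2+K\le h-1$. We reach a $(0,0,m_g)$-run of rank at least $g\ge1$. One more application of Lemma 5 gives a $(0,1,1)$-run. In such a run, (M3) requires a pebble that (M1) forbids. ∎

### 4.3 Symbolic Resources

Combining Propositions 1 and 2 gives our main result.

**Theorem 1.** *Let $s\ge1$, $h=21s^2$ and $9^h\le d\le n^{1/(4h)}$. Consider a monotone algorithm with symbolic space $s$ that decides the winner of a given vertex in all parity games with at most $n$ vertices and at most $d$ priorities. In the worst case it performs at least*

$$n^{\,d^{1/h}/(256h)}$$

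*one-step operations. This also holds for non-uniform algorithms and for randomized algorithms with success probability above $1/2$.*

*Proof.* Put

$$K=4s,\qquad \Lambda=\lfloor (d/4)^{1/h}/8\rfloor,\qquad D=(8\Lambda)^h,\qquad b=\lfloor n^{1/(4h)}\rfloor.$$

Then $h\ge K^2+K+1$. We have $\Lambda\ge1$, because $d\ge9^h\ge4\cdot8^h$. Also $D\le d/4$ and $d\le b$. So $\mathcal P_0$ and $\mathcal P_1$ are defined, with at most $d$ priorities and at most $b^{3h+3}\le n$ vertices.

Fix any random choices. By Propositions 1 and 2, an algorithm that performs fewer than $b^\Lambda$ one-step operations gives the same answer on both games. By Lemma 1, its success probability is therefore at most $1/2$ on one of them. Finally, $\Lambda\ge d^{1/h}/32$ and $b\ge n^{1/(8h)}$. ∎

An algorithm that computes the winning set decides the winner of $v_0$ with one more test, so the theorem applies to it too.

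**Corollary 1.** *Consider monotone algorithms for parity games with symbolic space $s$.*

1. *If $s$ is constant, they need $2^{n^{\Omega(1)}}$ one-step operations.*
2. *Quasi-polynomially many operations require $s=\Omega((\log n/\log\log n)^{1/4})$.*
3. *Polynomially many operations on games with $d\le\log n$ require $s=\Omega(\sqrt{\log\log n/\log\log\log n})$.*

*Proof.* Let $h=21s^2$. If $n\ge9^{4h^2}$, take $d=\lfloor n^{1/(4h)}\rfloor$. Then $\log n\ge256h$ and $d\ge n^{1/(8h)}$, so Theorem 1 gives the bound $2^{n^{1/(8h^2)}}$. This proves part 1. If the number of operations is quasi-polynomial, then either $n<9^{4h^2}$ or $n^{1/(8h^2)}\le(\log n)^{O(1)}$. In both cases $h^2=\Omega(\log n/\log\log n)$, which proves part 2.

For part 3, take $d=\lfloor\log n\rfloor$ with $n$ large. Either $9^h>d$, or Theorem 1 applies and gives $d^{1/h}=O(h)$. In both cases $h=\Omega(\log d/\log\log d)$. ∎

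**Theorem 2.** *Theorem 1 and Corollary 1 hold with $s=2^k$ for monotone algorithms of encoded space $k$. In particular, a quasi-polynomial monotone algorithm has encoded space at least $(\tfrac14-o(1))\log\log n$.*

*Proof.* Use the last statement of Proposition 1 in the proof of Theorem 1. ∎

**Remark 2.** One set difference suffices to distinguish our two games. We have $\{w\}=V_0\cap V_{\mathcal E}$. Let $X=\mathit{Pre}(\{w\})\cup V_3$. Then $V_{\mathcal O}\cap\mathit{CPre}(X)$ is the family $q_3^-$, and so

$$V_2\setminus\mathit{Pre}(V_{\mathcal O}\cap\mathit{CPre}(X))$$

is the family $p_2^+$. The vertex $v_0$ has an edge into this set only in $\mathcal P_1$. Thus, on these games and in constant space, one set difference saves exponentially many operations.

## 5 Reducing the Number of Sets without Set Difference

We complement Corollary 1 with a quasi-polynomial monotone algorithm that stores $O(\log n)$ sets. It is an implementation of the algorithm of [12].

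*The recursive algorithm.* Let $P_{n,0}$ be a single leaf. For $j\ge1$, the root of the ordered tree $P_{n,j}$ has a *large* subtree $P_{n,j-1}$, with $\lfloor n/2\rfloor$ *small* subtrees $P_{\lfloor n/2\rfloor,j-1}$ on each side of it.

A call receives a subgame $G$, a bound $p$ on its priorities, and one tree for each player. Let $z$ be the player whom $p$ favours. For each subtree $T$ of the root of the opponent's tree, in order, the call does the following.

1. It recurses on $G$ minus the $z$-attractor of the vertices of priority $p$. The recursive call has bound $p-1$, and $T$ replaces the opponent's tree.
2. It removes from $G$ the opponent's attractor of the returned set.

It then returns what is left of $G$. On a game with at most $n$ vertices and even bound $p$, with both trees equal to $P_{n,p/2}$, the result is the winning set of $\mathcal E$ [12, Algorithm 2, Proposition 3.2 and Theorem 4.1].

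*A monotone form.* Represent $G$ as $U\setminus L$ with $L\subseteq U$, starting from $(L,U)=(\emptyset,V)$. We maintain the invariant that no $\mathcal E$-vertex of $G$ has an edge into $L$ and no $\mathcal O$-vertex of $G$ has an edge leaving $U$. For $L\subseteq X\subseteq U$, the set $\mathit{CPre}(X)\cap G$ is then the controllable predecessor of $X\cap G$ in the subgame $G$. Define

- $\mathrm{Up}(X)$ by iterating $X\gets X\cup(U\cap\mathit{CPre}(X))$ until it is stable, and
- $\mathrm{Down}(X)$ by iterating $X\gets L\cup(X\cap\mathit{CPre}(X))$ until it is stable.

Thus $\mathrm{Up}(X)$ is $L$ together with the $\mathcal E$-attractor of $X\setminus L$ in $G$. Likewise $\mathrm{Down}(X)$ is $U$ without the $\mathcal O$-attractor of $U\setminus X$ in $G$. Replacing $L$ by the former, or $U$ by the latter, preserves the invariant.

A call on $(L,U)$ returns a set $X$ that assigns $X\setminus L$ to $\mathcal E$ and $U\setminus X$ to $\mathcal O$. Let $V_{<p}$ be the union of the $V_c$ with $c<p$. One iteration of the loop becomes:

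- For even $p$, recurse on $(\mathrm{Up}(L\cup(U\cap V_p)),\,U)$ to get $X$, and set $U\gets\mathrm{Down}(X)$.
- For odd $p$, recurse on $(L,\,\mathrm{Down}(L\cup(U\cap V_{<p})))$ to get $X$, and set $L\gets\mathrm{Up}(X)$.

After the loop, the call returns $U$ if $p$ is even and $L$ if $p$ is odd. This algorithm is monotone. The pairs $(L,U)$ on the stack form a chain of $O(d)$ sets, so its encoded space is $O(\log d)$, as in [12].

**Theorem 3.** *A monotone algorithm computes the winning set of a parity game with $(nd)^{O(\log n)}$ symbolic operations and symbolic space $O(\log n)$.*

*Proof.* Say that a recursive call is large or small according to its subtree $T$. Each call makes at most one large call and at most $n$ small calls. A small call halves the size parameter of one of the two trees. So at most $2\log n$ small calls are nested.

Consider a maximal sequence of calls $\gamma_0,\dots,\gamma_\ell$ in which each $\gamma_{j+1}$ is the large call of $\gamma_j$. We have $\ell\le d$. Store the input of $\gamma_0$ and compute the results of $\gamma_\ell,\dots,\gamma_0$ in this order.

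To handle $\gamma_j$, first recompute its input from that of $\gamma_0$. For this, execute each of $\gamma_0,\dots,\gamma_{j-1}$ up to its large call, keeping only the current pair $(L,U)$. Then execute $\gamma_j$, using the stored result of $\gamma_{j+1}$ in place of its large call. Small calls are handled by the same method, recursively.

Each such sequence needs $O(1)$ sets, $O(nd^2)$ small calls and polynomially many further operations. The recursion now has depth $O(\log n)$, which gives both bounds. ∎

## 6 Conclusion

Quasi-polynomial monotone algorithms for parity games need $(\log n)^{\Theta(1)}$ sets, and no Boolean encoding of their sets can use $o(\log\log n)$ sets. The exact number of sets remains open between $\Omega((\log n/\log\log n)^{1/4})$ and $O(\log n)$. Our bounds do not extend to algorithms that use set difference freely, and by Remark 2 a lower bound for those would need different games.

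## References

[1] L. de Alfaro, T. A. Henzinger, R. Majumdar. Symbolic algorithms for infinite-state games. CONCUR 2001.

[2] A. Arnold, D. Niwiński, P. Parys. A quasi-polynomial black-box algorithm for fixed point evaluation. CSL 2021.

[3] L. A. Belady. A study of replacement algorithms for a virtual-storage computer. IBM Systems Journal, 1966.

[4] A. Browne, E. M. Clarke, S. Jha, D. E. Long, W. Marrero. An improved algorithm for the evaluation of fixpoint expressions. Theoretical Computer Science, 1997.

[5] K. Chatterjee, W. Dvořák, M. Henzinger, V. Loitzenbauer. Lower bounds for symbolic computation on graphs: strongly connected components, liveness, safety, and diameter. SODA 2018.

[6] K. Chatterjee, W. Dvořák, M. Henzinger, A. Svozil. Quasipolynomial set-based symbolic algorithms for parity games. LPAR 2018; arXiv:1909.04983.

[7] W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić, P. Parys. Universal trees grow inside separating automata: quasi-polynomial lower bounds for parity games. SODA 2019.

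[8] T. van Dijk, B. Rubbens. Simple fixpoint iteration to solve parity games. GandALF 2019.

[9] E. A. Emerson, C.-L. Lei. Efficient model checking in fragments of the propositional mu-calculus. LICS 1986.

[10] S. Jha, P. Chalasani. Polynomially many queries suffice for black-box nested fixpoint evaluation. arXiv:2612.42286, 2026.

[11] M. Jurdziński. Small progress measures for solving parity games. STACS 2000.

[12] M. Jurdziński, R. Morvan. A universal attractor decomposition algorithm for parity games. arXiv:2001.04333, 2020. Our numbering follows this version. It was later revised, with K. S. Thejaswini, as *Universal algorithms for parity games and nested fixpoints*.

[13] M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. SIAM Journal on Discrete Mathematics, 1990.

[14] T. Lengauer, R. E. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. Journal of the ACM, 1982.

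[15] P. Parys. Some results on complexity of μ-calculus evaluation in the black-box model. RAIRO Theoretical Informatics and Applications, 2013.

[16] P. Parys. Parity games: Zielonka's algorithm in quasi-polynomial time. MFCS 2019.
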